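# Weight Decay as a Kernel on Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main tracking theorem of Kivinen, Smola, and Williamson bounds the margin errors of their kernel algorithm NORMA against a moving target. We give a short proof based on the observation that NORMA is the margin Perceptron, with no weight decay, for a product kernel on instances and time. In the feature space of that kernel, the moving target is a single fixed vector. The theorem follows by computing the norm of this vector and expanding one square.**

**The argument gives the margin error bound and the mistake bound together, with the original parameter settings. It also removes the dependence on the path length of the target, and the remaining drift term has the best possible constant. A separate short argument covers the convergence bounds for NORMA, with and without truncation.**

***Index Terms*—Mistake bounds, online learning, Perceptron, reproducing kernel Hilbert spaces, tracking, weight decay.**

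## I. Introduction

NORMA [1] is stochastic gradient descent on a regularized risk in a reproducing kernel Hilbert space. For classification, it performs Perceptron updates and shrinks the hypothesis by a fixed factor on every trial. Theorems 2 and 3 of [1] show that this shrinking lets the algorithm compete with a slowly changing sequence of classifiers. Our aim is a simpler proof of these theorems.

### A. Challenges in the Tracking Analysis

Three things happen in a trial: the hypothesis takes a gradient step, it shrinks, and the target moves. The proof in [1] follows the effect of each on the squared distance between hypothesis and target. The last two effects depend on the current hypothesis, which is eliminated by minimizing a quadratic functional. The resulting estimates are weakened, summed over trials, and optimized with a calculus lemma.

We avoid this by choosing a feature space in which nothing shrinks and the target does not move. What remains is the classical Perceptron calculation, together with an identity that involves the target alone.

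### B. Related Work

The only earlier proof of these tracking bounds that we know is the one in [1] and its conference version [2]. Perceptrons with other forms of shrinking have been analyzed by Cavallanti, Cesa-Bianchi, and Gentile [3] and by Dekel, Shalev-Shwartz, and Singer [4], and Sutskever [5] simplified the analysis of budget Perceptrons. Another route to tracking bounds goes through discounted regret [6], [7].

The Perceptron calculation goes back to Novikoff [8]; see [9] for soft margin versions. Freund and Schapire [10] added one coordinate per trial to reduce the nonseparable case to the separable one.

Closest to our proof are the reductions from moving to fixed comparators by Zhang, Cutkosky, and Paschalidis [11], Jacobsen and Orabona [12], and especially Jacobsen, Rudi, Orabona, and Cesa-Bianchi [13]. The last of these treats the comparison sequence as one function of time in a kernel space, and our inequality (10) is an instance of the gradient descent bound given there. For kernel recursive least squares, Van Vaerenbergh, Santamaría, and Lázaro-Gredilla [14] showed that forgetting is equivalent to using a spatio-temporal covariance. Our kernel on time is the covariance of a first-order autoregressive process, whose factorization and tridiagonal inverse are classical [15].

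Our contribution is to recognize NORMA as an exact instance of such a reduction, and to show that the tuning of [1] makes the target norm small enough to give the full theorem. The proofs do not assume any of the results cited above.

### C. Outline of the Paper

Section II describes the algorithm and the change of kernel. Section III states the main theorem, Section IV treats convergence, and Section V discusses the argument. The complete proof of the main theorem is in Appendix A.

## II. Weight Decay in Hilbert Space

### A. Online Setting

Let $\mathcal H$ be a real reproducing kernel Hilbert space with kernel $k$, so that $\langle f,k(x,\cdot)\rangle=f(x)$. Fix examples $S=((x_1,y_1),\dots,(x_m,y_m))$ and a constant $X>0$ with $k(x_t,x_t)\le X^2$ for all $t$.

For labels $y_t\in\{-1,1\}$, NORMA with margin $\rho\ge0$, learning rate $\eta>0$, and regularization parameter $\lambda\ge0$ starts from $f_1=0$ and sets

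$$f_{t+1}=(1-\eta\lambda)f_t+\eta z_t,\qquad z_t:=\sigma_ty_tk(x_t,\cdot).\tag{1}$$

Here $\sigma_t=1$ if $y_tf_t(x_t)\le\rho$, and $\sigma_t=0$ otherwise.

### B. General Idea of the Proof

As in [1], write $\eta=\eta'/(1+\eta'\lambda)$ with $\eta'>0$. The decay factor is $q:=1-\eta\lambda=1/(1+\eta'\lambda)$, and $\eta=q\eta'$. Unrolling (1) gives

$$f_t=\eta'\sum_{s<t}q^{t-s}z_s.\tag{2}$$

Thus $f_t(x_t)$ is exactly the prediction of a margin Perceptron with learning rate $\eta'$, no decay, and the kernel

$$\tilde k\big((x,s),(x',t)\big)=q^{|t-s|}k(x,x').$$

For this Perceptron, a sequence of targets $g_1,\dots,g_m$ is the single function $(x,t)\mapsto g_t(x)$. The whole cost of drift is contained in the norm of that function.

## III. Mistake Bounds for Moving Targets

### A. Definitions

For $\tau\ge0$, let

$$M_\tau(\mathbf f,S):=\big|\{1\le t\le m: y_tf_t(x_t)\le\tau\}\big|.$$

Then $M_0$ counts mistakes and $M_\rho$ counts margin errors. A comparison sequence $\mathbf g=(g_1,\dots,g_m)$ has soft margin loss

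$$L_{\mathrm{cum},\mu}[\mathbf g,S]:=\sum_{t=1}^m\max\{0,\mu-y_tg_t(x_t)\}.$$

The class $\mathcal G(B,D_2)$ consists of the sequences with

$$\max_t\|g_t\|\le B,\qquad \sum_{t=2}^m\|g_t-g_{t-1}\|^2\le D_2.$$

The class $\mathcal G(B,D_1,D_2)$ of [1] is the subset on which also $\sum_{t=2}^m\|g_t-g_{t-1}\|\le D_1$.

For $\gamma,C>0$ and $K\ge0$, let $h(\gamma,K,C)$ be the positive root $r$ of

$$Kr^2+2Cr=C\gamma.\tag{3}$$

This is the tuning function of [1]: it equals $\sqrt{(C/K)(\gamma+C/K)}-C/K$ for $K>0$, and $\gamma/2$ for $K=0$. From (3) and the quadratic formula,

$$0<r\le\frac\gamma2,\qquad K+\frac Cr=(\gamma-r)\frac C{r^2},\qquad \frac{\sqrt C}{r}=\frac{\sqrt C+\sqrt{C+K\gamma}}{\gamma}.\tag{4}$$

### B. Relative Loss Bounds

*Theorem 1:* Let $B>0$, $K,D_2\ge0$, and $\mu>\tau\ge0$. Take any

$$C\ge\tfrac14X^2\big(B^2+B\sqrt{mD_2}\big),\tag{5}$$

and put $\gamma=\mu-\tau$ and $r=h(\gamma,K,C)$. Run (1) with any margin $\rho\in[\tau,\mu-r]$ and with

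$$\eta'=\frac{2r}{X^2},\qquad \lambda=\frac1{B\eta'}\sqrt{\frac{D_2}m},\qquad \eta=\frac{\eta'}{1+\eta'\lambda}.\tag{6}$$

If $\mathcal G(B,D_2)$ contains a sequence $\mathbf g$ with $L_{\mathrm{cum},\mu}[\mathbf g,S]\le K$, then

$$M_\tau(\mathbf f,S)\le\frac C{r^2}=\frac K\gamma+\frac{2C}{\gamma^2}+2\left(\frac C{\gamma^2}\right)^{1/2}\left(\frac K\gamma+\frac C{\gamma^2}\right)^{1/2}.$$

Appendix A contains the proof.

To recover the results of [1], take $C=\frac14X^2\big(B^2+B(\sqrt{mD_2}+D_1)\big)$, which satisfies (5).

- The choice $\tau=\rho$, which is allowed because $r\le\gamma/2$, gives [1, Th. 2].
- The choice $\tau=0$ with $\rho=0$ or $\rho=\mu-r$ gives [1, Th. 3].

In both cases the parameters and the bound are identical to the original ones. Theorem 1 shows in addition that every margin between $0$ and $\mu-r$ yields the same mistake bound, and that $D_1$ can be dropped from the hypothesis, the tuning, and the bound. For a target of constant speed, this roughly halves the drift term in $C$.

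The remaining drift term cannot be reduced by a constant factor. For $X=\mu=1$, $K=\tau=0$, and equality in (5), the bound is $B^2+B\sqrt{mD_2}$. Now take the linear kernel on $\mathbb R^m$, $m\ge2$, and let $x_1,\dots,x_m$ be orthonormal. Against any deterministic algorithm, the labels can be chosen to force $m$ mistakes. Put

$$a=1-m^{-1/2},\qquad g_t=\sum_{s=1}^m a^{|t-s|}y_sx_s.$$

Then $y_tg_t(x_t)=1$ for every $t$. Summing geometric series shows that $\mathbf g\in\mathcal G(B,D_2)$ for $B^2=(1+a^2)/(1-a^2)$ and $D_2=2m(1-a)/(1+a)$. For these values,

$$B^2\le\sqrt m,\qquad B\sqrt{mD_2}=\frac{\sqrt{2(1+a^2)}}{1+a}\,m=(1+o(1))\,m.$$

Hence a bound with any smaller coefficient on $B\sqrt{mD_2}$ fails for large $m$.

## IV. Convergence and Truncation

This section is independent of the main theorem. It covers the two remaining theorems of [1], which concern a fixed target and a decreasing learning rate.

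### A. Assumptions and Notation

Let the loss $l$ be convex and $c$-Lipschitz in its first argument, with subgradient $l'$. Fix $\lambda>0$ and $0<\eta<1/\lambda$, and put

$$R_t[f]:=l(f(x_t),y_t)+\frac\lambda2\|f\|^2,\qquad U:=\frac{cX}\lambda,\qquad \beta_t:=\eta\lambda t^{-1/2}.$$

When NORMA uses the learning rate $\eta t^{-1/2}$ and keeps the latest $s_t$ terms of its expansion, its hypotheses are

$$f_t=\sum_{i=\max(1,t-s_t)}^{t-1}\beta_iv_i\prod_{j=i+1}^{t-1}(1-\beta_j),\qquad v_i:=-\frac{l'(f_i(x_i),y_i)}{\lambda}\,k(x_i,\cdot).\tag{7}$$

### B. Convergence Bounds

*Theorem 2:* Suppose that each $t$ satisfies $s_t\ge t-1$ or $e^{-\beta_ts_t}\le\beta_t$. Then every $g\in\mathcal H$ satisfies

$$\sum_{t=1}^m\big(R_t[f_t]-R_t[g]\big)\le2\lambda U^2\left(\kappa\eta\lambda+\frac1{\eta\lambda}\right)\sqrt m$$

with $\kappa=4$. If no terms are ever dropped, the bound holds with $\kappa=2$.

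The untruncated case implies [1, Th. 4]. The sizes $s_t=\lceil t^{1/2+\epsilon}\rceil$ meet the condition for all $t$ beyond some $t_0(\lambda,\eta,\epsilon)$. Taking $s_t=t$ up to that point gives [1, Th. 6], with $\kappa=4$ in place of $10$.

The proof is in Appendix B. Without truncation it is the usual gradient descent argument [1], [16], and we claim no novelty for that case. Truncation is handled by comparison with the full expansion that has the same coefficients, so a second progress analysis is not needed.

## V. Discussion

The proof of Theorem 1 separates the algorithm from the drift. The algorithm enters through the expansion of one square. The drift enters through the identity (9), which involves neither the examples nor the hypotheses. There is no decomposition of progress, no minimization over hypotheses, and no optimization lemma, and one count handles both mistakes and margin errors.

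The identity also explains the form of the bound. In [1], the path length $D_1$ is regarded as the natural measure of drift, and $D_2$ is introduced as a technical necessity. The norm associated with constant weight decay, however, is a discrete Sobolev norm, made of squared values and squared increments. It is therefore controlled by $B$ and $D_2$ alone.

## Appendix A
## Proof of Theorem 1

Let $q$ be the decay factor in (2), and put $p=\sqrt{1-q^2}$. We work in the orthogonal direct sum $\mathcal H^m$. Write $E_tz$ for the vector with $z$ in position $t$ and zeros elsewhere.

*1) The feature map:* Define

$$\Phi_1=E_1,\qquad \Phi_t=q\Phi_{t-1}+pE_t,\qquad G=\left(g_1,\frac{g_2-qg_1}p,\dots,\frac{g_m-qg_{m-1}}p\right).$$

If $p=0$, then $D_2=0$ and all the $g_t$ are equal, and we take $G=E_1g_1$. For $z,z'\in\mathcal H$ and $s\le t$,

$$\langle\Phi_sz',\Phi_tz\rangle=q^{t-s}\langle z',z\rangle,\qquad \langle G,\Phi_tz\rangle=\langle g_t,z\rangle.\tag{8}$$

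Both identities follow by induction on $t$. For the first, $\Phi_sz'$ vanishes beyond position $s$, so the inductive step contributes a factor $q$ if $s<t$, and $q^2+p^2=1$ if $s=t$. For the second, the step is $qg_{t-1}+(g_t-qg_{t-1})=g_t$.

*2) The norm of the target:* We claim that $\|G\|^2\le B^2+B\sqrt{mD_2}$. This is clear if $p=0$. Otherwise, comparing the coefficients of $\|g_t\|^2$ and $\langle g_t,g_{t-1}\rangle$ on the two sides shows that

$$p^2\|G\|^2=q\sum_{t=2}^m\|g_t-g_{t-1}\|^2+(1-q)^2\sum_{t=1}^m\|g_t\|^2+q(1-q)\big(\|g_1\|^2+\|g_m\|^2\big).\tag{9}$$

Since $1-q=q\eta'\lambda$, the tuning (6) says that $(1-q)B=q\sqrt{D_2/m}$. The three terms on the right are therefore at most $qD_2$, $q^2D_2$, and $p^2B^2$. Dividing by $p^2=(1+q)(1-q)$ gives

$$\|G\|^2\le\frac{qD_2}{1-q}+B^2=B\sqrt{mD_2}+B^2,$$

as claimed. By (5), $\|G\|^2\le4C/X^2$.

*3) The Perceptron bound:* By (8) and (2),

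$$0\le\Big\|G-\eta'\sum_{t=1}^m\Phi_tz_t\Big\|^2=\|G\|^2-2\eta'\sum_{t=1}^m\langle g_t-f_t,z_t\rangle+\eta'^2\sum_{t=1}^m\|z_t\|^2.\tag{10}$$

We have $\|z_t\|^2\le\sigma_tX^2$, and the loss assumption gives $\sum_t\langle g_t,z_t\rangle\ge\mu\sum_t\sigma_t-K$. Dividing (10) by $2\eta'=4r/X^2$ therefore yields

$$\sum_{t=1}^m\sigma_t\big(\mu-r-y_tf_t(x_t)\big)\le K+\frac Cr.$$

Every term on the left is nonnegative, because $\rho\le\mu-r$. Each trial counted by $M_\tau$ has $\sigma_t=1$, because $\tau\le\rho$, and contributes at least $\mu-r-\tau=\gamma-r$. Hence $(\gamma-r)M_\tau(\mathbf f,S)\le K+C/r$. By (4), this is the bound of the theorem. ∎

## Appendix B
## Proof of Theorem 2

Using the vectors $v_t$ from (7), define $F_1=0$ and $F_{t+1}=(1-\beta_t)F_t+\beta_tv_t$. Each $v_t$ has norm at most $U$. So do $F_t$ and $f_t$, which are convex combinations of $0$ and the $v_i$.

If $s_t\ge t-1$, then $f_t=F_t$. Otherwise,

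$$F_t-f_t=F_{t-s_t}\prod_{j=t-s_t}^{t-1}(1-\beta_j),$$

which has norm at most $Ue^{-\beta_ts_t}\le U\beta_t$. In either case,

$$\|f_t-v_t\|^2-\|F_t-v_t\|^2=\langle f_t-F_t,\,f_t+F_t-2v_t\rangle\le4U^2\beta_t.\tag{11}$$

Convexity of $l$ gives $R_t[f_t]-R_t[g]\le\frac\lambda2\big(\|f_t-v_t\|^2-\|g-v_t\|^2\big)$. The mean $\bar v$ of $v_1,\dots,v_m$ minimizes $\sum_t\|g-v_t\|^2$, so

$$\sum_{t=1}^m\big(R_t[f_t]-R_t[g]\big)\le\frac\lambda2\sum_{t=1}^m\big(\|f_t-v_t\|^2-\|\bar v-v_t\|^2\big).\tag{12}$$

Put $d_t=\|F_t-\bar v\|^2\le4U^2$. Expanding the recursion gives

$$d_{t+1}=(1-\beta_t)d_t+\beta_t\|\bar v-v_t\|^2-\beta_t(1-\beta_t)\|F_t-v_t\|^2,$$

and hence

$$\|F_t-v_t\|^2-\|\bar v-v_t\|^2\le\frac{d_t-d_{t+1}}{\beta_t}+4U^2\beta_t.\tag{13}$$

Since $1/\beta_t$ increases, summation by parts gives $\sum_t(d_t-d_{t+1})/\beta_t\le4U^2/\beta_m$. Also, $\sum_t\beta_t\le2\eta\lambda\sqrt m$. Substituting (11) and (13) into (12) proves the bound with $\kappa=4$. Without truncation the left side of (11) is zero, which gives $\kappa=2$. ∎
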